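\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assumption}{Assumption}
\newtheorem*{openproblem}{Open problem}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textbf{#1}\ }
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\F}{\mathbb{F}}

\title{Learning Tree Transformations with Concatenation\\
Is Hard, Even with Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformations of XML or JSON data routinely build a list of siblings by
concatenating pieces, some of which may be empty. Streaming transducers,
which capture the MSO-definable transformations, rest on this operation, and
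so do tree pattern transformations with interval variables. Can such
transformations be learned efficiently, if the learner may choose its own
hypothesis language and even experiment with the target?

We answer this question negatively under cryptographic assumptions. We show
(1) that deterministic copyless streaming string transducers are learnable in
polynomial time with membership queries if and only if arbitrary branching
programs are; (2) that streaming string transducers, streaming tree
transducers and top-down tree-to-string transducers therefore have no
polynomial-time Angluin-style learner, unless Blum integers can be factored
efficiently; and (3) that a single tree pattern transformation which only
drops some columns of a record and concatenates the others cannot be learned
from random examples, assuming local pseudorandom generators. The proofs
share one combinatorial fact: every Boolean function is computed by a list of
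optional letters, each switched by one input bit, whose concatenation reveals
the value of the function and nothing else.
\end{abstract}

\section{Introduction}

Inferring a transformation from pairs of inputs and outputs is a basic task
for tree-shaped data. Neider, Sabellek, Schmidt, Vehlken and
Zeume~\cite{NSSVZ} study it for pattern-based rules. They prove that finding
a smallest set of rules that explains given pairs in one step is NP-hard, and
they give a polynomial-time algorithm for a single rule applied at the root.
They also propose \emph{interval variables}, which move possibly empty
sequences of siblings, and observe that these need to be restricted to be
useful for learning.

Hardness of finding a smallest explanation in a fixed syntax does not
preclude learning. Finding a smallest deterministic finite automaton (DFA)
consistent with a sample is NP-hard as well, yet DFAs are learnable in
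polynomial time once the learner may ask queries~\cite{Ang87}. Two questions
are therefore left:
\begin{enumerate}
\item[(i)] Does query learning extend from automata to the standard
deterministic machines for MSO-definable transformations, namely streaming
string and tree transducers~\cite{AC10,AD17}?
\item[(ii)] Can at least the simplest rules with interval variables be
learned from examples, if the hypothesis may be an arbitrary program?
\end{enumerate}

There are reasons to expect a positive answer to (i). A streaming transducer
is a deterministic automaton with write-only registers. It cannot test a
register, so it has no evident way of combining two stored facts into a
decision. Whatever it keeps must appear in the output, where the learner can
see it. We show that this intuition fails, because concatenation alone can
take decisions.

\paragraph*{Contributions}
Our main result (Theorem~\ref{thm:main}) determines the difficulty of the
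following problem.

\medskip
\begin{tabular}{rp{11.5cm}}
\textit{Problem:} & \textsc{LearningStreamingTransducers}\\
\textit{Input:} & Random examples $(w,f(w))$ and query access to $f$, where
$f$ is computed by an unknown deterministic copyless streaming string
transducer of size at most $k$.\\
\textit{Find:} & Any circuit that predicts $f$ on most inputs.
\end{tabular}
\medskip

\noindent
It is solvable in polynomial time if and only if the same problem is for
branching programs, that is, for all of non-uniform logarithmic space. This
equivalence is unconditional. Hardness already holds for transducers with two
states, binary alphabets and only two possible outputs; the number of
registers is part of the size. Under the factoring assumption, the answer to
(i) is thus negative for every efficiently evaluable hypothesis language.

For (ii), we consider one rule, applied once at the root, whose body is known
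to the learner and whose head lists a subset of the interval variables of the
body in their original order. Such rules cannot be learned from random
examples, assuming local pseudorandom generators
(Theorem~\ref{thm:projection}). We also show, without assumptions, that
streaming transducers do not have characteristic samples of polynomial length
(Theorem~\ref{thm:samples}).

\paragraph*{Related work}
Learning algorithms are known, in various models, for subsequential
transducers~\cite{Vil96}, rational functions~\cite{BLN12}, top-down
transducers with ranked outputs~\cite{LMN10}, and sequential tree-to-word
transducers~\cite{LLNST14}. Minimisation of streaming transducers is studied
in~\cite{BP26}. For all MSO-definable string transformations,
Boja\'nczyk~\cite{Boj14} gives a query learner which is told the origin of
every output letter and is polynomial in the size of a canonical device. To
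our knowledge, it was open whether there is a learner that sees only outputs
and is polynomial in the size of a streaming transducer.

The closest lower bounds concern automata. Pitt and Warmuth~\cite{PW90} show
that, \emph{without} queries, DFAs are as hard to predict as logarithmic
space; we use their idea of repeating the input. Angluin and
Kharitonov~\cite{AK95} show that queries do not help for intersections of
DFAs, two-way DFAs and nondeterministic automata; we use their idea of
rejecting inconsistent repetitions, combined with standard fingerprinting.
Their results apply to two-way and nondeterministic transducers, whose
control is already hard to learn. They do not apply to streaming transducers,
whose control is a DFA.

Our combinatorial tool has a three-variable precursor in an identity used by
Karhum\"aki and Plandowski~\cite{KP96}. Its purpose resembles that of
randomised encodings~\cite{IK00}, though it uses no randomness. The reduction
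from local generators follows the scheme of Daniely and Vardi~\cite{DV21}.

\paragraph*{Outline}
Section~\ref{sec:models} fixes the models. Section~\ref{sec:learning} proves
the combinatorial tool and the main theorem. Section~\ref{sec:extending}
treats interval variables and two unconditional consequences.

\section{Transformations with Concatenation}\label{sec:models}

We first isolate the effect of concatenation that we exploit, and then define
the transducers and the learning model. Input words are over $\{0,1\}$,
output words are over $\{a,b\}$, and $\varepsilon$ is the empty word.

\paragraph*{Towards computing by concatenation}
A \emph{template} over Boolean variables $x_1,\dots,x_d$ is a formal product
\[
 T=c_1^{\gamma_1}c_2^{\gamma_2}\cdots c_m^{\gamma_m},
\]
where each $c_j$ is $a$ or $b$ and each \emph{guard} $\gamma_j$ is a variable
$x_i$, a negated variable $\bar x_i$, or the constant $1$. Its \emph{size} is
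$m$. For $x\in\{0,1\}^d$, the word $T(x)$ consists of the letters whose
guards are true, in the given order. For a word $w$, we write $w^\gamma$ for
the template in which all letters of $w$ have guard $\gamma$. Templates are
closed under concatenation. Substituting literals or constants for variables
again gives a template, of no larger size, after deleting the letters with
guard $0$.

\begin{example}\label{ex:small}
The template $a^{\bar x}b^{y}a^{x}b^{\bar y}$ yields $ba$ if $x=y=1$, and
$ab$ in the other three cases. It reveals $x\wedge y$ and nothing else.

For three variables, let $L=x_1+x_2+x_3$. The identity
$(ab)^La^L(ba)^L=(ababa)^L$ holds for $L\le2$ and fails for
$L=3$~\cite{KP96}. Hence $(ab)^La^L(ba)^L(ababa)^{3-L}$ reveals exactly
$x_1\wedge x_2\wedge x_3$.\qed
\end{example}

Such examples cannot simply be composed like gates. Their inputs act by
changing lengths, whereas their two outputs have the same length.

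\paragraph*{Streaming transducers and guarded lists}
A \emph{streaming string transducer} (SST) is a deterministic finite-state
machine with finitely many registers, which hold words and are initially
empty. Each transition simultaneously assigns to every register a word over
letters and registers. Each state has an output expression of the same kind,
which is evaluated when the input ends. All our SSTs are \emph{copyless}: a
register occurs at most once in all right-hand sides of a transition taken
together, and at most once in an output expression. The \emph{size} of an SST
is its number of states and registers plus the total length of its
expressions.

Our lower bounds use a much weaker device. A \emph{guarded list} is a sequence
$F=(A_1,c_1),\dots,(A_m,c_m)$ of DFAs $A_j$ and letters $c_j$. It maps $w$ to
the concatenation of those $c_j$ for which $A_j$ accepts $w$. Its size is the
total number of states. It is \emph{two-valued} if it has at most two
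different outputs.

\begin{proposition}\label{prop:embed}
A guarded list of size $k$ is computed by an SST of size $O(k)$ with two
states, and by a deterministic top-down tree-to-string transducer of size
$O(k)$ that reads the input as a unary tree.
\end{proposition}

\begin{proof}
The SST has a register $X_{j,p}$ for every state $p$ of every $A_j$. This
register holds $c_j$ if $A_j$ is currently in $p$, and is empty otherwise.
The first transition establishes this invariant and enters the second state.
There, on a letter $\sigma$, the register $X_{j,q}$ receives the
concatenation of all $X_{j,p}$ such that $A_j$ moves from $p$ to $q$ on
$\sigma$. This is copyless because $A_j$ is deterministic. The second state
outputs the registers of accepting states in order of increasing $j$. The
first state outputs the constant $F(\varepsilon)$.

The top-down transducer starts the initial states of $A_1,\dots,A_m$ side by
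side at the root. Each simulates its DFA on the way down. At the leaf it
outputs $c_j$ if the DFA accepts, and $\varepsilon$ otherwise.
\end{proof}

Placing the output letters below a common root turns a guarded list into a
tree transformation with unranked outputs of depth one. Streaming tree
transducers~\cite{AD17} contain SSTs as a special case; inputs that do not
encode a word can be sent to a fixed output.

\paragraph*{Learning}
A learner receives bounds $n,k$ and parameters $\eta,\delta\in(0,1/2]$. The
target $f$ has a representation of size at most $k$. The learner may draw
examples $(w,f(w))$, with $w$ taken from an unknown distribution $D$ on
inputs of size at most $n$. With probability at least $1-\delta$ it must
return a circuit $H$ with $\Pr_{w\sim D}[H(w)\ne f(w)]\le\eta$. A class is
\emph{learnable from examples} if this is possible in time polynomial in
$n,k,1/\eta,1/\delta$. It is \emph{learnable with queries} if this is
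possible when the learner may also ask \emph{membership queries}, which
return $f(w)$ for any input $w$ of its choice.

Equivalence queries can be simulated by random examples~\cite{Ang87}. A class
that is not learnable with queries therefore has no polynomial-time exact
learner with membership and equivalence queries either, for any hypotheses
that can be evaluated in polynomial time.

A \emph{branching program} is an acyclic graph with a start node. Each inner
node tests an input bit and has one outgoing edge for each outcome, and each
sink is labelled $0$ or $1$. Its size is its number of nodes. Formulas over
$\wedge,\vee,\neg$ and logarithmic-space computations both have branching
programs of polynomial size.

\section{Learning Transformations with Concatenation}\label{sec:learning}

Two neighbouring problems are easy. If a guarded list prints a blank for
every omitted letter, each output position can be learned separately as a
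DFA~\cite{Ang87}. If an SST uses only one output letter, its output length is
computed by a weighted automaton of polynomial size, and such automata are
learnable with queries~\cite{BBBKV00}. With two letters and no blanks, we
obtain the following.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item Branching programs are learnable with queries.
\item SSTs are learnable with queries.
\item Two-valued guarded lists are learnable with queries.
\end{enumerate}
\end{theorem}

Angluin and Kharitonov~\cite{AK95} prove that Boolean formulas cannot be
predicted in polynomial time with membership queries if any one of the
following is intractable: factoring Blum integers, inverting RSA, or
recognising quadratic residues modulo a composite. With
Proposition~\ref{prop:embed}, this answers question (i).

\begin{corollary}\label{cor:main}
Under any of these three assumptions, SSTs, streaming tree transducers and
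deterministic top-down tree-to-string transducers are not learnable with
queries. They are not exactly learnable in polynomial time from membership
and equivalence queries, with any hypotheses evaluable in polynomial time.
\end{corollary}

In Theorem~\ref{thm:main}, the implication from 2 to 3 is
Proposition~\ref{prop:embed}. The implications from 3 to 1 and from 1 to 2
are Propositions~\ref{prop:hard} and~\ref{prop:converse}. We begin with the
tool behind the first of these.

\subsection{Concatenation Can Hide a Computation}

\begin{theorem}\label{thm:template}
For every $d\ge1$ there are distinct words $W_0,W_1$ of equal length with the
following property. For every $P\colon\{0,1\}^d\to\{0,1\}$ there is a
template $T_P$ of size at most $3\cdot2^d\,((d+1)!)^2$ such that
\[
 T_P(x)=W_{P(x)}\qquad\text{for all }x\in\{0,1\}^d.
\]
\end{theorem}

The essential case is that of a conjunction.

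\begin{proposition}\label{prop:and}
For every $d\ge1$ there are distinct words $U_d,V_d$ of equal length and a
template $T_d$ of size at most $((d+1)!)^2$ such that $T_d(1,\dots,1)=U_d$
and $T_d(x)=V_d$ for all other $x\in\{0,1\}^d$.
\end{proposition}

\begin{proof}
For $d=1$ take $T_1=a^{\bar x_1}b^{x_1}$, $U_1=b$ and $V_1=a$. Suppose that
$T=T_d$, $U=U_d$ and $V=V_d$ are given, and call the new variable $y$.

We regard $V$ as a background block and $U$ as a mark. In
$V^yTV^{\bar y}$, the variable $y$ moves the mark if there is one, and has no
effect otherwise. This still reveals whether there is a mark. To conceal
that, we add copies of $T$ which supply a substitute mark whenever $T$ does
not, and we steer every substitute to the same position.

\proofstep{Construction.}
For $1\le j\le d$ let
\[
 S_j=T(x_1,\dots,x_{j-1},\bar x_j,1,\dots,1)
 \qquad\text{and}\qquad G_j=V^{\,d+1-j}.
\]
Thus $S_j(x)=U$ if $j$ is the first index with $x_j=0$, and $S_j(x)=V$
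otherwise. The word $G_j$ consists of $d+1-j$ background blocks. Define
\[
 T_{d+1}=
 G_1^{\bar x_1}S_1\;G_2^{\bar x_2}S_2\cdots G_d^{\bar x_d}S_d
 \;\cdot\;V^{y}\,T\,V^{\bar y}\;\cdot\;
 G_1^{x_1}G_2^{x_2}\cdots G_d^{x_d}.
\]

\proofstep{Correctness.}
Under every assignment, each $G_j$ is present exactly once, and exactly one
of $V^y,V^{\bar y}$ is present. The value of $T_{d+1}$ therefore always
consists of
\[
 N=d+2+d(d+1)/2
\]
blocks, each equal to $U$ or $V$. Exactly one of $S_1,\dots,S_d,T$ yields
$U$, so there is exactly one mark. We count the blocks before it.
\begin{itemize}
\item Suppose that $x$ has its first zero at index $j$. The mark comes from
$S_j$. The factors $G_i^{\bar x_i}$ with $i<j$ are empty. The mark is thus
preceded by $S_1,\dots,S_{j-1}$ and $G_j$, that is, by
$(j-1)+(d+1-j)=d$ blocks.
\item Suppose that $x=(1,\dots,1)$. The mark comes from $T$. All factors
$G_i^{\bar x_i}$ are empty. The mark is thus preceded by $S_1,\dots,S_d$ and
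$V^y$, that is, by $d+y$ blocks.
\end{itemize}
Consequently $T_{d+1}$ yields
\[
 U_{d+1}=V^{d+1}\,U\,V^{N-d-2}
\]
if all $d+1$ variables are true, and
\[
 V_{d+1}=V^{d}\,U\,V^{N-d-1}
\]
otherwise. Since $|U|=|V|$ and $U\ne V$, these words have equal length and
differ in block $d+1$.

Let $m$ be the size of $T$. Then $|V|\le m$, so the size of $T_{d+1}$ is at
most
\[
 (d+1)m+\bigl(d(d+1)+2\bigr)|V|\le(d+2)^2m.
\]
The size bound follows by induction.
\end{proof}

The proof constructs $T_d$, $U_d$ and $V_d$ in time polynomial in the size
bound.

\begin{example}
The first induction step gives the following values.
\[
\begin{array}{cc|cccccc|c}
x_1&y&G_1^{\bar x_1}&S_1&V^y&T&V^{\bar y}&G_1^{x_1}&T_2\\ \hline
0&0&a&b&\varepsilon&a&a&\varepsilon&abaa\\
0&1&a&b&a&a&\varepsilon&\varepsilon&abaa\\
1&0&\varepsilon&a&\varepsilon&b&a&a&abaa\\
1&1&\varepsilon&a&a&b&\varepsilon&a&aaba
\end{array}
\]
The first three rows cut the same word in three different ways. The next step
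uses $abaa$ as background and $aaba$ as mark.\qed
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:template}]
Write $U=U_d$, $V=V_d$, $M=2^d-1$ and $\nu(x)=\sum_i2^{i-1}x_i$. For each
$z\in\{0,1\}^d$ define a template $R_{\nu(z)}$ as follows. If $P(z)=0$, it is
the constant $V$. If $P(z)=1$, it is $T_d$ with $x_i$ negated whenever
$z_i=0$, so that it yields $U$ exactly for $x=z$. Put
\[
 T_P=\prod_{i=1}^d\bigl(V^{2^{i-1}}\bigr)^{\bar x_i}
 \;\cdot\;R_0R_1\cdots R_M\;\cdot\;
 \prod_{i=1}^d\bigl(V^{2^{i-1}}\bigr)^{x_i}.
\]
Every value has $2M+1$ blocks. Only $R_{\nu(x)}$ can yield $U$, and it does so
if and only if $P(x)=1$. It is preceded by $(M-\nu(x))+\nu(x)=M$ blocks.
Hence we can take $W_0=V^{2M+1}$ and $W_1=V^MUV^M$. If $T_d$ has size $m$,
then $T_P$ has size at most $2^dm+2M|V|\le3\cdot2^dm$.
\end{proof}

\begin{corollary}\label{cor:intersection}
Let $A_1,\dots,A_d$ be DFAs with at most $q$ states each. There is a guarded
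list of size at most $((d+1)!)^2q$ that maps $w$ to $U_d$ if all $A_i$ accept
$w$, and to $V_d$ otherwise.
\end{corollary}

\begin{proof}
In $T_d$, replace the guard $x_i$ by $A_i$, the guard $\bar x_i$ by the
complement of $A_i$, and the guard $1$ by a one-state DFA accepting all words.
\end{proof}

For fixed $d$ this size is linear in $q$, whereas the product automaton has
up to $q^d$ states. We will choose $d$ larger than the exponent in the
running time of a supposed learner.

\subsection{Learning with Queries Is Hard}

A DFA can evaluate a branching program if it receives many copies of the
input. A learner would defeat this simulation by asking about words whose
copies differ. We use Corollary~\ref{cor:intersection} to make such queries
useless.

Let $g\colon\{0,1\}^n\to\{0,1\}$ have a branching program of size at most
$s$, and fix $d\ge1$. Write $x^s$ for the concatenation of $s$ copies of $x$.
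Define the \emph{idealised function}
\[
 g^\circ(w)=
 \begin{cases}
 U_{d+1}&\text{if $w=x^s$ for some $x\in\{0,1\}^n$ with $g(x)=1$},\\
 V_{d+1}&\text{otherwise.}
 \end{cases}
\]
A query to $g^\circ$ can be answered with at most one query to $g$.

\begin{proposition}\label{prop:fingerprint}
For every integer $\lambda\ge1$ there is a distribution on two-valued guarded
lists $F$ of size at most
\begin{equation}\label{eq:size}
 k=3\,((d+2)!)^2\,sn\,2^\lambda
\end{equation}
such that
\begin{enumerate}
\item[(a)] $F(x^s)=g^\circ(x^s)$ for all $F$ and all $x\in\{0,1\}^n$; and
\item[(b)] $\Pr_F[F(w)\ne g^\circ(w)]\le2^{-d\lambda}$ for every word $w$.
\end{enumerate}
\end{proposition}

\begin{proof}
We intersect one DFA that evaluates $g$ with $d$ DFAs that check the
repetition by fingerprints.

\proofstep{Construction.}
The DFA $B$ stores a node of the branching program, initially the start node,
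and the input position modulo $n$. Whenever it reads a position tested by its
current node, it follows the corresponding edge. It accepts in sinks labelled
$1$, and it has at most $sn$ states.

The set $C=\{x^s\mid x\in\{0,1\}^n\}$ is a linear subspace of $\F_2^{sn}$.
Choose $h_1,\dots,h_d$ independently and uniformly among the linear maps
$\F_2^{sn}\to\F_2^\lambda$ that vanish on $C$. The DFA $A_i$ accepts $w$ if
and only if $|w|=sn$ and $h_i(w)=0$. It stores the position and the partial
sum of $h_i$, and has a rejecting sink for longer words. It thus has at most
$(sn+1)2^\lambda+1\le3sn2^\lambda$ states.

Let $F$ be the guarded list of Corollary~\ref{cor:intersection} for the $d+1$
automata $A_1,\dots,A_d,B$.

\proofstep{Correctness.}
On $x^s$, the DFA $B$ follows at least one edge per copy until it reaches a
sink. So it accepts if and only if $g(x)=1$. All $A_i$ accept $x^s$, which
proves (a), and (b) for $w\in C$.

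If $|w|\ne sn$, then $F(w)=V_{d+1}=g^\circ(w)$. If $|w|=sn$ and $w\notin C$,
then $w$ is non-zero in the quotient by $C$. The vectors $h_i(w)$ are
therefore independent and uniform. We have $F(w)=V_{d+1}=g^\circ(w)$ unless
all of them vanish, which happens with probability $2^{-d\lambda}$.
\end{proof}

It matters here that the output does not show \emph{which} checks have
failed. Otherwise a learner could discover the maps $h_i$ one at a time.

\begin{proposition}\label{prop:hard}
If two-valued guarded lists are learnable with queries, then so are branching
programs.
\end{proposition}

\begin{proof}
Let $\mathcal L$ be a learner for two-valued guarded lists. We are given
$n,s,\eta,\delta$, queries to $g$, and examples for $g$ from a distribution
$D$. The values of $d$ and $\lambda$ are chosen below.

\proofstep{Construction.}
Run $\mathcal L$ with length bound $sn$, size bound $k$ from~\eqref{eq:size},
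and parameters $\eta,\delta/2$. Let $\tau$ be its time bound for these values,
and stop it after $\tau$ steps. Turn each example $(x,g(x))$ into
$(x^s,g^\circ(x^s))$, and answer each query according to $g^\circ$. If
$\mathcal L$ returns $H$, return the circuit that accepts $x$ if and only if
$H(x^s)=U_{d+1}$.

\proofstep{Correctness.}
For the analysis, draw $F$ independently as in
Proposition~\ref{prop:fingerprint}. Compare our run with the run of
$\mathcal L$ on the target $F$ that uses the same coins and the same sampled
inputs. By (a), the examples in both runs coincide.

Once coins and samples are fixed, our run asks a fixed list of at most $\tau$
queries, which does not depend on $F$. By (b), with probability at least
$1-\tau2^{-d\lambda}$ the function $F$ agrees with $g^\circ$ on the whole
list. In that case the two runs are identical.

With probability at least $1-\delta/2$, the run on $F$ returns a circuit that
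has error at most $\eta$ on the inputs $x^s$ with $x\sim D$. By (a), such a
circuit gives a predictor for $g$ with error at most $\eta$. Hence our learner
fails with probability at most
\begin{equation}\label{eq:failure}
 \delta/2+\tau2^{-d\lambda}.
\end{equation}

\proofstep{Choice of parameters.}
Let $e\ge1$ be an integer such that $\mathcal L$ takes at most
$(n'k'/(\eta'\delta'))^e$ steps on parameters $n',k',\eta',\delta'$. Choose
the constant $d=e+1$. By~\eqref{eq:size} we can take
\[
 \tau=(R\,2^\lambda)^e,\qquad\text{where}\qquad
 R=\frac{6\,((d+2)!)^2\,s^2n^2}{\eta\delta}.
\]
Then $\tau2^{-d\lambda}=R^e2^{-\lambda}$, which is at most $\delta/2$ for
$\lambda=\lceil\log_2(2R^e/\delta)\rceil$. Both $2^\lambda$ and $\tau$ are
polynomial in $n,s,1/\eta,1/\delta$.
\end{proof}

Letting $d$ grow gives an explicit bound under a stronger assumption.
Candidates for the functions it requires are given in~\cite{NR04}.

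\begin{corollary}\label{cor:quantitative}
Suppose that there are pseudorandom functions on $n$-bit inputs that have
branching programs of polynomial size and are secure against time
$2^{n^\alpha}$ for some $\alpha>0$. Then no learner with queries for
two-valued guarded lists, with constant parameters $\eta=\delta=1/10$, runs in
time $N^{o(\log N/\log\log N)}$, where $N$ is the product of its length bound
and its size bound.
\end{corollary}

\begin{proof}
Apply the preceding construction to a pseudorandom function $g$ and the
uniform distribution, with $d=\lfloor\log n/\log\log n\rfloor$ and
$\lambda=\lceil\log_2n\rceil$. Since $((d+2)!)^2=n^{O(1)}$, we have
$N=n^{\Theta(1)}$ and $\tau=n^{o(d)}$. The second term
of~\eqref{eq:failure} is thus $o(1)$. The resulting circuit agrees with $g$ on
a fresh random point with probability at least $4/5-o(1)$. For a truly random
function this probability is at most $1/2+\tau2^{-n}$. We have obtained a
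distinguisher that runs in quasi-polynomial time.
\end{proof}

\subsection{Learning with Queries: The Converse Reduction}

\begin{proposition}\label{prop:converse}
If branching programs are learnable with queries, then so are SSTs.
\end{proposition}

\begin{proof}
Let $f$ be computed by an SST of size at most $k$. As the SST is copyless,
inputs of length at most $n$ have outputs of length at most $m=k(n+1)$.

Given the SST, an input $w$ and a number $j$, the $j$-th letter of $f(w)$, or
its absence, can be determined in logarithmic space. To see this, unfold the
computation into an ordered tree. The children of the root are the symbols of
the final output expression. A node for register $X$ after step $i\ge1$ has
as children the symbols of the expression assigned to $X$ in that step, with
registers referring to step $i-1$. The letters at the leaves spell $f(w)$. By
copylessness, $X$ after step $i$ has at most one occurrence in the next
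transition or, at the end, in the output expression. So its parent and its
next sibling can be found by scanning. The state at any step is recomputed
from $w$. A depth-first traversal therefore needs only a constant number of
pointers and a counter.

Encode a binary word of length at most $\ell$ by $\ell+1$ bits: append a $1$
and pad with zeros. Let the all-zero vector also denote $\varepsilon$. By the
previous paragraph, each of the $m+1$ bits of the encoded output is a function
of the encoded input with a branching program of size polynomial in $n$ and
$k$. Examples and queries for $f$ supply examples and queries for each bit.
Learn every bit with parameters $\eta/(m+1)$ and $\delta/(m+1)$, and decode.
The union bound gives the claim.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Extending the Lower Bound}\label{sec:extending}

Theorem~\ref{thm:template} does not mention automata. We now apply it to a
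single tree pattern transformation, and then draw two conclusions that need
no cryptography.

\paragraph*{One rule with interval variables}
An interval variable in the sense of~\cite{NSSVZ} matches a possibly empty
sequence of consecutive siblings. For
$J=\{j_1<\dots<j_r\}\subseteq\{1,\dots,K\}$, the \emph{projection rule}
$\rho_J$ of size $K$ is
\[
 \rec\bigl(\col(Z_1),\dots,\col(Z_K)\bigr)
 \;\rightsquigarrow\;
 \rec(Z_{j_1},\dots,Z_{j_r}),
\]
where the $Z_j$ are interval variables. We apply it to \emph{records}. These
are trees whose root $\rec$ has $K$ children $\col$, the \emph{columns}, each
of which is empty or has a single leaf $a$ or $b$ below it. The rule has
exactly one match in a record, and it neither repeats nor reorders variables.
We write $\rec(W)$ for a root whose children are leaves spelling $W$.

\begin{example}
For $J=\{1,2,4\}$, the record with columns $a,\varepsilon,b,a$ is transformed
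into $\rec(aa)$.\qed
\end{example}

With queries, $J$ is found by filling one column at a time. The setting
of~\cite{NSSVZ}, however, provides only examples. For this setting we use the
following assumption on Goldreich's generator~\cite{Gol00}, in the form
adopted by Daniely and Vardi~\cite{DV21}. For $z\in\{0,1\}^n$ and a tuple
$I=(i_1,\dots,i_d)$ of indices, let $z_I=(z_{i_1},\dots,z_{i_d})$.

\begin{assumption}[Local pseudorandom generators]
For every integer $p>1$ there are a constant $d$ and a predicate
$P\colon\{0,1\}^d\to\{0,1\}$ with the following property. Let $z\in\{0,1\}^n$
be uniform, and let $I_1,\dots,I_{n^p}$ be independent uniform $d$-tuples of
distinct indices. No probabilistic polynomial-time algorithm that is given the
tuples distinguishes $P(z_{I_1}),\dots,P(z_{I_{n^p}})$ from independent
uniform bits with advantage greater than $1/3$ for all large $n$.
\end{assumption}

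\begin{theorem}\label{thm:projection}
Under this assumption, projection rules are not learnable from examples, even
if only two output trees occur and both are known to the learner.
\end{theorem}

\begin{proof}
Suppose that a learner takes at most $K^e$ steps for $\eta=\delta=1/20$ and
all $K\ge2$, where $e\ge1$ is an integer. Take $d$ and $P$ from the assumption
for $p=e+1$, and take $T_P,W_0,W_1$ from Theorem~\ref{thm:template}. Replace
every factor $c^1$ of $T_P$ by $c^{x_1}c^{\bar x_1}$. The template now has a
constant number $m$ of letters, and its $r$-th letter $c_r$ is present if and
only if $x_{v(r)}=\beta(r)$, for some index $v(r)$ and bit $\beta(r)$.

\proofstep{Construction.}
Use $K=mn$ columns, indexed by the pairs $(r,i)$ with $r\le m$ and $i\le n$ in
lexicographic order. For $I=(i_1,\dots,i_d)$, let $t_I$ be the record in which
column $(r,i)$ contains $c_r$ if $i=i_{v(r)}$, and is empty otherwise. This
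record does not depend on $z$. Put
\[
 J_z=\{(r,i)\mid z_i=\beta(r)\}.
\]

\proofstep{Correctness.}
For each $r$, exactly one column $(r,i)$ of $t_I$ is non-empty. It belongs to
$J_z$ if and only if $z_{i_{v(r)}}=\beta(r)$. Hence $\rho_{J_z}$ transforms
$t_I$ into
\[
 \rec(T_P(z_I))=\rec(W_{P(z_I)}).
\]

Given tuples $I_j$ and bits $y_j$, feed the learner the examples
$(t_{I_j},\rec(W_{y_j}))$ in order, and stop it after $K^e$ steps. For large
$n$ we have $(mn)^e<n^{e+1}$, so the last example is not used. Accept if the
learner has returned a circuit that is correct on this last example.

If $y_j=P(z_{I_j})$ for all $j$, the examples are independent and labelled by
$\rho_{J_z}$, so we accept with probability at least $9/10$. If the $y_j$ are
uniform, the last bit is independent of the prediction. As $W_0\ne W_1$, we
then accept with probability at most $1/2$. The advantage is at least $2/5$, a
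contradiction.
\end{proof}

\paragraph*{Characteristic samples}
A third notion of learning lets a teacher choose helpful
examples~\cite{Hig97}. A class has \emph{characteristic samples of polynomial
length} if there are a polynomial $\pi$ and a learner with the following
property. Every target of size $k$ has a set of correct examples, of total
length at most $\pi(k)$, such that the learner identifies the target exactly
from every finite correct superset. We place no bound on the learner's time.

\begin{theorem}\label{thm:samples}
Neither two-valued guarded lists nor SSTs have characteristic samples of
polynomial length.
\end{theorem}

\begin{proof}
Fix $d$ larger than the degree of $\pi$. For large $N$ there are distinct
primes $p_1,\dots,p_d$ between $N$ and $2N$. Let $A_i$ be the DFA with $p_i$
states that accepts $w$ if $|w|\equiv-1\pmod{p_i}$.
Corollary~\ref{cor:intersection} gives a guarded list $F$ of size $O(N)$. It
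differs from the constant function $V_d$, but only on words of length at least
$N^d-1$. For large $N$, neither characteristic sample contains such a word.
Their union is then correct for both functions, and the learner would have to
identify both from it. By Proposition~\ref{prop:embed}, the same two functions
work for SSTs.
\end{proof}

\paragraph*{Word equations}
A system of word equations is \emph{independent} if, for each of its
equations, some assignment of words to the unknowns violates that equation and
satisfies all others. Karhum\"aki and Plandowski~\cite{KP96} derive from the
identity in Example~\ref{ex:small} independent systems of $\Theta(n^4)$
equations in $n$ unknowns over a free monoid. The same use of
Proposition~\ref{prop:and} gives exponentially many.

\begin{corollary}
For every $d\ge1$ there is an independent system of $2^d$ constant-free
equations in $4d$ unknowns over $\{a,b\}^*$.
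\end{corollary}

\begin{proof}
Use unknowns $X_{i,\beta,c}$ for $i\le d$, $\beta\in\{0,1\}$ and
$c\in\{a,b\}$. For $x\in\{0,1\}^d$, let the assignment $\theta_x$ map
$X_{i,\beta,c}$ to $c$ if $x_i=\beta$, and to $\varepsilon$ otherwise. For
$z\in\{0,1\}^d$, obtain the equation $E_z$ from $T_d=V_d$ by replacing
$c^{x_i}$ with $X_{i,z_i,c}$, replacing $c^{\bar x_i}$ with $X_{i,1-z_i,c}$,
and replacing every unconditional letter $c$ with $X_{1,0,c}X_{1,1,c}$. Then
$\theta_x$ satisfies $E_z$ if and only if $x\ne z$.
\end{proof}

\section{Summary and Perspectives}

Concatenating optional pieces can evaluate any Boolean function while hiding
its arguments. As a result, learning streaming string transducers with queries
is exactly as hard as learning branching programs, as far as polynomial time
is concerned, and learning streaming tree transducers is at least as hard.
Without queries, the same effect makes a single projection rule hard to learn.
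Forbidding the reuse or the reordering of interval variables is therefore not
enough to obtain a learnable rule language.

Some complexity assumption is unavoidable in Corollary~\ref{cor:main} and
Theorem~\ref{thm:projection}: if $\mathrm{P}=\mathrm{NP}$, a consistent SST or
projection rule of bounded size can be found efficiently, and it generalises.
Our explicit lower bound is only quasi-polynomial, because the templates for
conjunctions have size $2^{O(d\log d)}$.

\begin{openproblem}
How small can the templates of Proposition~\ref{prop:and} be? Are SSTs
learnable with queries in quasi-polynomial time?
\end{openproblem}

The hard instances use outputs that can be cut into pieces in many ways, and
marking all omitted pieces makes guarded lists easy to learn. This suggests
looking for weaker annotations that real data can supply.

\begin{openproblem}
Which partial information about the provenance of output letters makes SSTs
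learnable in time polynomial in their size?
\end{openproblem}

\end{document}
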